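# Batch Thompson Sampling and Index Policies without Performance Degradation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a fully sequential bandit algorithm can be run in a few fixed-size batches without changing any of its decisions. Koyamada, Nishimori and Ishii (2024) preserved the output of Sequential Halving, which adapts only $\lceil\log_2 n\rceil$ times on $n$ arms. We show that algorithms which adapt after every pull can also be reproduced exactly. For arbitrary independent priors, $T$ pulls of Thompson sampling take $T/b+O(\log(nT/b))$ batches of size $b$ in expectation, and an additive $\Omega(\log n)$ is unavoidable. Every index policy can be reproduced on every reward table with $(1+\varepsilon)T$ pulls in $O(\varepsilon^{-2}\log n)$ batches, which is also optimal. For Gaussian Thompson sampling, polylogarithmically many batches suffice on every fixed instance.

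## 1 Introduction

We study pure exploration in multi-armed bandits when rewards are computed $b$ at a time, as on a GPU or a simulation cluster. A budget of $T$ pulls then takes at least $T/b$ batches. The usual way to approach this number is to modify the algorithm so that it tolerates stale feedback, and then to analyze it again.

Koyamada et al. (2024) proposed a stronger goal, *algorithmic equivalence*: on the same rewards, the batch algorithm should return what the sequential one returns. They achieved it for Sequential Halving (SH; Karnin et al., 2013) with no extra pulls whenever $T/b\ge\max\{4,n/b\}\lceil\log_2 n\rceil$. Their proof uses the fixed schedule of SH. UCB-type policies and Thompson sampling (TS) have no schedule, since every reward can change the next arm. A generic buffering argument reproduces them in $T/b+n$ batches, which is of little use when there are many arms.

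We introduce two batch algorithms that prefetch rewards and replay the sequential algorithm on them (Section 3). The *Prefetching Index Policy* (PIP) is the simpler one. *Prefetching Thompson Sampling* (PTS) is our main subject. Their guarantees (Section 4) and the lower bounds (Section 5) are as follows.

| Sequential algorithm | Batches used | Lower bound |
|---|---|---|
| Any index policy, on every reward table | $T/b+O\big(\sqrt{(T/b)\log n}+\log n\big)$ | $\Omega(\varepsilon^{-2}\log n)$ with $(1+\varepsilon)T$ pulls |
| TS with any independent priors, in expectation under the prior | $T/b+O(\log(nT/b))$ | $T/b+\Omega(\log n)$ |
| Gaussian TS, in expectation on every fixed instance | $(1+\varepsilon)T/b+(\varepsilon^{-1}\log T)^{O(1)}$ | |

In each case the whole trajectory is reproduced, so the error probability and the simple regret are exactly those of the sequential algorithm. For example, $10^9$ pulls of UCB-E on $10^6$ arms can be reproduced in at most $1340$ batches of size $10^6$.

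## 2 Preliminary

**Pure exploration problem.** There are $n\ge2$ arms and a reward table $\mathcal R$, where $\mathcal R_{a,k}$ is the reward of the $k$-th pull of arm $a$. A sequential algorithm has a random seed independent of the table. It makes $T$ pulls, and its recommendation is a function of the seed and the resulting trajectory. We write $N_a$ for its number of pulls of arm $a$, and $|v|=\sum_av_a$ for a vector $v$. Inequalities between vectors are coordinatewise.

**Algorithmic equivalence.** A *simulator* with batch size $b\le T$ is given the seed. In each batch it requests at most $b$ entries, extending the prefixes of the rows it has read, and it sees them when the batch ends. It may stop only when it has read every entry that the sequential algorithm reads. It can then replay the entire trajectory.

We write $K_a$ for the length of the prefix read in row $a$, and $B$ for the number of batches. A batch with fewer than $b$ requests is *short*, and otherwise it is *full*. A short batch is charged in full, so the cost is $bB$ pulls.

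**Index policies.** An index policy pulls the arm with the largest $I_a(N_a)$, breaking ties toward the smaller label. The index $I_a(k)$ may be any function of $a$, $n$, $T$, the seed and the first $k$ rewards of arm $a$. Examples are greedy, UCB-E (Audibert et al., 2010), MOSS, fixed-horizon UCB and KL-UCB, and the Gittins policy.

**Thompson sampling.** Arm $a$ has an unknown mean $\mu_a$. We assume only that the pairs $(\mu_a,\text{row }a)$ are independent under the prior. TS (Thompson, 1933) pulls arm $a$ with the posterior probability $p_a$ that it is the best arm, with ties broken uniformly.

*Gaussian TS* first pulls each arm once. It then takes $p_a$ to be the probability that $\theta_a$ is the largest of independent draws $\theta_a\sim\mathcal N(\bar\mu_a,1/N_a)$, where $\bar\mu_a$ is the empirical mean.

## 3 Batch Algorithms with Prefetching

Our simulators choose an ordered list of arms and a *chunk size* for each arm. To *fill a batch*, they go down the list and request one chunk per arm. They stop when the list ends or $b$ entries have been requested, cutting the last chunk if necessary. This is in the spirit of the advance-first rule of Koyamada et al. (2024).

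### 3.1 TS implementation with clocks

We first fix how TS uses its seed. The seed consists of independent $\mathrm{Exp}(1)$ clocks $E_{a,k}$, $k\ge0$. In continuous time, arm $a$ holds the clock $E_{a,N_a}$, which runs down at speed $p_a$. When a clock reaches zero, its arm is pulled and the probabilities are updated.

By memorylessness, each pull goes to arm $a$ with probability $p_a$, and the times between pulls are independent $\mathrm{Exp}(1)$ variables. This is therefore an exact implementation of TS, and it does not depend on $b$. The construction is the standard next reaction method (Anderson, 2007). We write $N(s)$ for the counts at time $s$.

### 3.2 PIP: Prefetching Index Policy

Compare the keys $(I_a(k),-a)$ lexicographically, and define the running minimum
$$m_a(k)=\min_{i\le k}\,(I_a(i),-a).$$
PIP has a parameter $\eta>0$. It lists all arms in decreasing order of $m_a(K_a)$ and fills a batch with chunk sizes
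$$\lceil\eta\,(K_a+T/n)\rceil. \tag{1}$$
It repeats this until the replay reaches $T$ pulls.

### 3.3 PTS: Prefetching Thompson Sampling

The probability $p_a$ depends on the data of all arms. PTS looks ahead using an upper bound on $p_a$ that depends only on the data of arm $a$.

**Weights.** Let $U_a$ be independent uniform variables on $[0,1]$, regarded as additional unknown parameters of the arms. Define the *prior rank*
$$\rho_a=\sum_{a'}\big[\mathbb P(\mu_{a'}>x)+U_a\,\mathbb P(\mu_{a'}=x)\big]\Big|_{x=\mu_a},$$
and set
$$\varphi_a=18e^{-\rho_a/2}+\frac1n,\qquad w_a(k)=\mathbb E[\varphi_a\mid \mathcal R_{a,1},\dots,\mathcal R_{a,k}],\qquad W_a(k)=\max_{i\le k}w_a(i).$$
Let $\tau$ be the first time at which the budget is exhausted or $p_a>w_a(N_a)$ for some $a$. The run up to $\tau$ is a *stage*.

**Local times.** Put
$$u_a(k)=\sum_{i<k}\frac{E_{a,i}}{w_a(i)},\qquad X_a(u)=\max\{k:u_a(k)\le u\},\qquad \Theta_a(s)=\int_0^{s\wedge\tau}\frac{p_a}{w_a(N_a)}\,ds',$$
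and let $\Theta_a(s)=s$ for $s<0$. Thus $X_a$ counts the pulls of arm $a$ when its clocks run at speed $w_a$. The function $\Theta_a$ is nondecreasing and 1-Lipschitz, and $N_a(s\wedge\tau)=X_a(\Theta_a(s))$ for $s\ge0$.

**Target pulls.** Fix
$$L=1+\ln(nT/b),\qquad \kappa=2000,\qquad h=\kappa b,\qquad \Delta=\kappa^2bL.$$
The targets and chunk sizes are
$$Y^j_a=X_a\big(\Theta_a((j-2)\Delta)+2\Delta\big),\qquad c_a(k)=\lceil hW_a(k)\rceil .$$
We have $0=Y^0\le Y^1\le\cdots$ and $N(j\Delta\wedge\tau)\le Y^j$.

> **Algorithm 1 (one stage of PTS).** Set $K=0$. For epoch $j=1,2,\dots$:
> 1. Replay TS up to time $(j-1)\Delta\wedge\tau$. If $\tau\le(j-1)\Delta$, end the stage.
> 2. While $K_a<Y_a^j$ for some $a$, fill a batch with chunk sizes $c_a(K_a)$. List first the arms with $K_a<Y^j_a$, and then the other arms with $K_a<Y_a^{j+1}$.

These steps use only available information. In epoch $j$ we have $K\ge Y^{j-1}$, so the replay in step 1 is possible and gives $\Theta((j-1)\Delta)$. Moreover, $K_a<X_a(v)$ holds exactly when $u_a(K_a+1)\le v$. This test involves only the entries already read and the clocks $E_{a,i}$ with $i\le K_a$.

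If budget remains at time $\tau$, a new stage begins. Its prior is the posterior of TS at $\tau$, its clocks are the residual and unused clocks, and its counts and time restart from zero. The values of $L,h,\Delta$ stay fixed. Unused entries from earlier stages are stored. They are ignored until requested again, and are then charged again.

## 4 Algorithmic Equivalence in Few Batches

The simulators reproduce the sequential trajectory by construction, so our task is to count their batches.

**Theorem 1.** *Let $\ell=\ln(n+1)$ and $\eta=\sqrt{b\ell/(2T)}$. For every index policy, seed and reward table, PIP uses*
$$B\le \frac Tb+\sqrt{\frac{8\ell T}{b}}+\frac\ell2+1$$
*batches. In particular, for $\varepsilon\le1$ we have $bB\le(1+\varepsilon)T$ whenever $T/b\ge16\ell/\varepsilon^2$.*

*Proof.* Let $N$ be the final counts of the policy, and call arm $a$ *live* if $K_a<N_a$.

Live arms come first in the list. Indeed, let $a$ be live, let $a'$ not be live, and let $i\le K_a$ attain $m_a(K_a)$. Since $i<N_a$, the policy at some point pulled $a$ at count $i$, when $a'$ had some count $i'\le N_{a'}\le K_{a'}$. Hence $m_a(K_a)>(I_{a'}(i'),-a')\ge m_{a'}(K_{a'})$.

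Consequently, every batch either is full and serves only live arms, or gives a whole chunk to every live arm.

A chunk of a live arm ends at a position at most $(1+\eta)N_a+\eta T/n$. So there are at most $(1+2\eta)T/b$ batches of the first kind.

A whole chunk multiplies $K_a+T/n$ by at least $1+\eta$. So no arm is live after
$$D=\Big\lceil\frac{\ell}{\ln(1+\eta)}\Big\rceil\le\frac\ell\eta+\frac\ell2+1 \tag{2}$$
batches of the second kind. Adding the two counts proves the bound. $\square$

Our main result shows that for TS the excess over $T/b$ is only logarithmic.

**Theorem 2.** *There is an absolute constant $C$ such that, for all independent priors and all $n\ge2$ and $1\le b\le T$, PTS reproduces the trajectory of TS and*
$$\mathbb E B\le \frac Tb+C\ln\frac{nT}{b}.$$
*The expectation is over the prior, the rewards and the clocks.*

**Proof sketch.** The weights have constant total mean, so looking ahead by $2\Delta$ wastes $O(\Delta)$ pulls in a whole stage. The difficulty is to show that almost all batches are full. In a short batch the listed arms have little weight, so probably little work remains in the next epoch. That happens only if the total weight of the lookahead has just dropped by a constant. The total weight is an average of martingales of bounded variance, so it has $O(1)$ such drops in expectation, however large $T$ is.

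*Proof.* We use two standard facts.

**(F1)** Call a random vector $k$ a *stopping point* if each event $\{k=v\}$ is determined by the clocks and the entries $\mathcal R_{a,i}$ with $i\le v_a$. Let $\mathcal G(k)$ be generated by the clocks, $k$, and the entries up to $k$. Given $\mathcal G(k)$, the arms are independent, and arm $a$ has the posterior based on its first $k_a$ rewards. This follows by conditioning on each event $\{k=v\}$. In particular, with $\Phi=\sum_a\varphi_a$,
$$\textstyle\sum_aw_a(k_a)=\mathbb E[\Phi\mid\mathcal G(k)].$$
If $k\le k'$ are stopping points, then $\mathcal G(k)\subseteq\mathcal G(k')$. For $s\in[0,\infty]$ and $v\ge0$, the vector $(X_a(\Theta_a(s)+v))_a$ is a stopping point.

**(F2)** Fix the table. Suppose local times $\vartheta_a(s)$ start at zero and advance at speeds in $[0,1]$ that depend only on the parts of the paths $X_{a'}$ already traversed. By memorylessness, the processes $X_a(\vartheta_a(s))$ have no common jumps and have intensities $\lambda_a=\vartheta_a'\,w_a(X_a(\vartheta_a))$; see Ethier and Kurtz (1986, Chapter 6). On a bounded interval, the expected number of jumps is therefore $\mathbb E\int\sum_a\lambda_a$. If the jumps of arm $a$ carry bounded predictable marks $f_a$, then
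$$\mathbb E\exp\Big(\text{sum of marks}-\int\textstyle\sum_a(e^{f_a}-1)\lambda_a\,ds\Big)=1. \tag{3}$$
This applies to $\vartheta_a(s)=\Theta_a(s-2\Delta)+2\Delta$, for which $Y_a^j=X_a(\vartheta_a(j\Delta))$.

Write $W=\sum_a\sup_kw_a(k)$. Call a batch of epoch $j$ *complete* if every arm with $K_a<Y^j_a$ gets a whole chunk. Let $H_j$ be the number of complete batches in epoch $j$, with $H_j=0$ if the epoch is not executed. Lemmas 1 and 2 below bound these quantities.

*Step 1: reduction to one stage.* Given the history of TS at the start of a stage, the arms are independent and the clocks are fresh. By Lemma 1(i), the stage is the last with conditional probability at least $1/2$. So the expected number of stages is at most 2. It suffices to show that a stage in which TS makes $T'$ pulls uses at most $\mathbb ET'/b+O(L)$ batches in expectation.

*Step 2: full batches.* An arm is served only while it is below a target. Hence
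$$K_a\le X_a(\Theta_a(\tau)+2\Delta)+h\sup_kw_a(k).$$
By (F2) and (F1),
$$\mathbb E\sum_a\big[X_a(\Theta_a(\tau)+2\Delta)-N_a(\tau)\big]=\int_0^{2\Delta}\mathbb E\sum_aw_a\big(X_a(\Theta_a(\tau)+v)\big)\,dv=2\Delta\,\mathbb E\Phi .$$
By Lemma 1, the expected number of full batches is at most
$$(\mathbb ET'+74\Delta+36hL)/b=\mathbb ET'/b+O(L).$$

*Step 3: a short batch usually has little work ahead.* At the start of a batch in epoch $j$, let
$$Q=\textstyle\sum_a(Y_a^{j+1}-K_a)_+ .$$
Only listed arms contribute to $Q$. Condition on the entries read in this stage and the clocks $E_{a,i}$ with $i\le K_a$. This information determines whether the batch is short.

For a listed arm, $u_a(K_a+1)>\Theta_a((j-1)\Delta)$. So $Y^{j+1}_a-K_a$ is at most one plus the number of jumps of $X_a$ in the $2\Delta$ units of local time after $u_a(K_a+1)$. The later clocks are fresh and $w_a(\cdot)$ is a bounded martingale. By optional stopping, the expected jump rate throughout that interval is $w_a(K_a)$. Thus the conditional mean of $Y_a^{j+1}-K_a$ is at most
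$$1+2\Delta w_a(K_a)\le(1+2\Delta/h)\,c_a(K_a).$$

In a short batch the listed chunks sum to less than $b$. The conditional mean of $Q$ is then at most $b+2\Delta/\kappa\le\Delta/20$. Call a short batch *idle* if $Q\le\Delta/10$. Markov's inequality gives
$$\mathbb E[\#\text{short}]\le2\,\mathbb E[\#\text{idle}]. \tag{4}$$

*Step 4: an idle batch forces a small next epoch.* Let $G_j=|Y^{j+1}|-|Y^j|$, and let $\Lambda_j$ be the integrated intensity of these $G_j$ jumps. By (3) with marks $-1$,
$$\mathbb P(G_j\le\Delta/5,\ \Lambda_j\ge\Delta/2)\le e^{\Delta/5-(1-1/e)\Delta/2}\le e^{-\Delta/10}\le e^{-4L}.$$
Put $J=(4\kappa+16)L$. Call epoch $j$ *exceptional* if this event occurs, or $W>152L$, or $H_j>J$. By Lemmas 1 and 2, this has probability at most $3e^{-4L}$.

A chunk requested while $K_a<Y_a^j$ overshoots $Y_a^j$ by at most $h\sup_k w_a(k)$. This covers all requests of earlier epochs. Any other request up to the end of epoch $j$ belongs to a complete batch of epoch $j$. Therefore, throughout a non-exceptional epoch $j$,
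$$Q\ge G_j-hW-bH_j\ge G_j-(156\kappa+16)bL\ge G_j-\Delta/10 .$$
If such an epoch contains an idle batch, then $G_j\le\Delta/5$, and hence $\Lambda_j<\Delta/2$.

*Step 5: few epochs have $\Lambda_j<\Delta/2$.* For $i\ge0$ define
$$M_i(v)=\sum_aw_a\big(X_a(\Theta_a(i\Delta)+v)\big),\qquad V_i=\int_0^{2\Delta}M_i(v)\,dv .$$
If epoch $j\ge2$ is executed, then $(j-1)\Delta<\tau$, so
$$\sum_a\int_{\Theta_a((j-2)\Delta)}^{\Theta_a((j-1)\Delta)}w_a(X_a(u))\,du=\int_{(j-2)\Delta}^{(j-1)\Delta}\sum_ap_a\,ds=\Delta .$$
The quantity $\Lambda_j$ is the left side with both limits shifted by $2\Delta$. Thus
$$\Lambda_j=\Delta+V_{j-1}-V_{j-2}.$$

By (F1), for each $v$ the sequence $M_i(v)$ is a Doob martingale of $\Phi$. Cauchy–Schwarz and orthogonality of martingale increments give
$$\sum_i\mathbb E(V_{i+1}-V_i)^2\le2\Delta\int_0^{2\Delta}\sum_i\mathbb E\big(M_{i+1}(v)-M_i(v)\big)^2dv\le4\Delta^2\operatorname{Var}\Phi .$$
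So the expected number of executed epochs with $\Lambda_j<\Delta/2$ is at most $1+16\operatorname{Var}\Phi=O(1)$.

*Step 6: summation.* Short batches are complete. By Steps 4 and 5, non-exceptional epochs therefore contain $O(J)=O(L)$ idle batches in expectation.

The time $\tau$ is at most a sum of $T$ independent $\mathrm{Exp}(1)$ variables, so $\mathbb P(\tau>s)\le\min\{1,2^Te^{-s/2}\}$. Lemma 2 gives $\|H_j\|_4=O(L)$. By Hölder's inequality, exceptional epochs contribute at most
$$\sum_j\|H_j\|_4\,(3e^{-4L})^{1/4}\,\mathbb P(\tau>(j-1)\Delta)^{1/2}=O\big(Le^{-L}(1+T/\Delta)\big)=O(L).$$
By (4), the expected number of short batches is $O(L)$. Together with Step 2, this proves the theorem. $\square$

**Lemma 1.** *In each stage:*

*(i) The inequalities $p_a\le w_a(N_a)$ hold for all arms at time zero. With probability at least $1/2$, they hold until the budget is exhausted.*

*(ii) $\mathbb E\Phi\le37$ and $\operatorname{Var}\Phi\le324$.*

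*(iii) $\mathbb EW\le36L$ and $\mathbb P(W>152L)\le e^{-4L}$.*

**Lemma 2.** *For all $j\ge1$ and $y\ge0$, $\ \mathbb P\big(H_j>(4\kappa+8)L+2y\big)\le e^{-y}$.*

The lemmas are proved in Appendices A and B. Theorem 2 averages over the prior. For Gaussian TS, we also obtain a bound on each fixed instance, proved in Appendix C.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For $T\ge\max\{n,3\}$ and $0<\varepsilon\le1/2$, the clock implementation of Gaussian TS has a simulator with*
$$\mathbb EB\le(1+\varepsilon)\,T/b+(\varepsilon^{-1}\ln T)^C$$
*on every instance whose rows are independent and consist of i.i.d. 1-sub-Gaussian rewards.*

**Remark 1.** By Theorem 2, the expected cost of PTS is at most $(1+\varepsilon)T$ once $T/b\ge C'\varepsilon^{-1}\log(n/\varepsilon)$, for $\varepsilon\le1$ and an absolute constant $C'$. As with SH, the budget can then grow without limit by enlarging the batches, while the bound on their number stays fixed.

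**Remark 2.** Since $B\ge T/b$ always, Markov's inequality applies to the excess. A fixed budget of $T/b+C\delta^{-1}\ln(nT/b)$ batches suffices with probability at least $1-\delta$.

### 4.1 Discussion on the conditions

Any sequential algorithm can be reproduced in $T/b+n$ batches. It suffices to request $b$ entries of the arm at which the replay is stuck, since each arm then overshoots by less than $b$.

Without some structure, linear dependence on $n$ is necessary. Let $n=3q$, and consider the algorithm that reads $T/q$ entries of an arm and decodes the label of the next arm from the last of them. A simulator with $2T$ pulls reaches that entry in at most $2q$ rows. An adversary can therefore always point to a row in which it has not yet been requested, which forces $q$ batches.

Our results avoid this obstruction because the demand for an arm can be bounded using its own rewards. The running minimum does this for index policies, and Lemma 1(i) does it for TS.

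## 5 Tightness of the Bounds

The next two results hold however large the total budget is. Their proofs are in Appendices D and E.

**Theorem 4.** *Let $b\ge n$ and $\ln n\le T/b\le\sqrt n$. Consider Bernoulli arms with independent $\mathrm{Beta}(\alpha,1)$ priors, where $\alpha=12T/(n\ln n)$. For any implementation of TS, every simulator has*
$$\mathbb EB\ge \frac Tb+\frac{\ln n}{144}-9 .$$

In this range, the optimal excess over $T/b$ for the worst independent prior is therefore $\Theta(\log n)$.

For index policies, consider the rule that pulls the arm of smallest label that has not yet returned 0. On binary tables in which some row has no zero, this is greedy with initial estimates 1. It is also fixed-horizon KL-UCB with index 1 for unpulled arms.

**Theorem 5.** *Let $n$ be sufficiently large, $n^{-1/10}\le\varepsilon\le1/50$, and $T\ge n/\varepsilon$. Suppose a deterministic simulator of this rule finishes within $B$ batches on every such table, and $bB\le(1+\varepsilon)T$. Then*
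$$B\ge\frac{\ln n}{1152\,\varepsilon^2}.$$

Thus Theorem 1 has the optimal dependence on both $n$ and $\varepsilon$.

## 6 Related Work

**Batched bandit algorithms.** Batched pure exploration is studied by Jun et al. (2016), Agarwal et al. (2017) and Tuynman and Degenne (2025), who design new algorithms and bound their sample complexity. Batched versions of TS include those of Karbasi et al. (2021) and Kalkanlı and Özgür (2021). These retain the order of the cumulative regret using $O(n\log T)$ batches of varying size. The latter also obtain an instance-dependent expected bound of $O(n\log\log T)$. Both sample from stale posteriors, so their trajectories differ from that of TS. Theorems 2 and 3 keep the trajectory, use a fixed batch size, and remove the linear dependence on $n$.

**Exact batching.** The closest work is Koyamada et al. (2024), from which we take the question and the reward-table formulation. Gong and Sellke (2023, Proposition 3.2) round pull counts up to a slowly growing grid while preserving the output. The chunks (1) use the same idea, and we additionally schedule the chunks of different arms in parallel. Komiyama et al. (2022) use stored samples to track an adaptive allocation, with a number of extra batches linear in $n$. Zhang et al. (2026) exactly simulate batches of reinforcement learning episodes between policy updates. Speculation that preserves the output also appears in MCMC (Brockwell, 2006) and in language model decoding (Leviathan et al., 2023).

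**Techniques.** The running minimum of an index is the prevailing charge of Weber (1992). It also underlies the boundary-crossing analysis of Li et al. (2023). The two kinds of batches in Theorem 1 follow the list-scheduling argument of Graham (1966); see Karp and Zhang (1993) for parallel branch-and-bound. The rule in Theorem 5 is the one-failure strategy of Berry et al. (1997). To our knowledge, Lemma 1(i), the martingale count of short batches, and the five theorems are new.

## 7 Limitation and Future Work

We count batches and pulls, but not the sequential computation in the replay. PTS needs the posterior integrals $p_a$ and $w_a$. Its constants are very large, and we report no experiments. Prefetched pulls that go unused are real pulls, so our results preserve simple regret but not cumulative regret. The lower bounds concern simulators that read the whole trajectory, and matching only the final recommendation might be cheaper.

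Our theorems do not cover correlated priors, indices that depend on the global time such as UCB1, or top-two sampling rules. We also do not know whether the bound of Theorem 2 holds for Gaussian TS on every fixed instance.

## 8 Conclusion

Exact batching does not require an algorithm that works in rounds. For any fixed fraction of extra pulls, every index policy can be reproduced in $O(\log n)$ fixed-size batches. The same holds in expectation for TS with any independent priors. This is the order that Koyamada et al. (2024) obtained for SH, and it cannot be improved for either class.

## A Proof of Lemma 1

The randomized probability integral transform, applied to the uniform mixture of the priors, gives
$$\textstyle\sum_a\mathbb P(\rho_a\le r)=r\qquad(0\le r\le n). \tag{5}$$
The $\rho_a$ are thus atomless as well as independent. The arm with the smallest $\rho_a$ is the best arm, with ties in the means broken uniformly.

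(i) Let $\rho_{(2)}$ be the second smallest rank, and let $Z=e^{\rho_{(2)}/2}$. For $r\le n$, the number $S$ of ranks at most $r$ is a sum of independent indicators with total mean $r$. Hence
$$\mathbb P(\rho_{(2)}>r)\le4\,\mathbb E4^{-S}\le4e^{-3r/4}.$$
The probability is zero for $r>n$. Therefore
$$\mathbb EZ\le1+\int_0^\infty\tfrac12e^{r/2}\cdot4e^{-3r/4}\,dr=9 .$$

The indicator that $a$ is best is at most $e^{-\rho_a/2}\exp(\min_{a'\ne a}\rho_{a'}/2)$. The two factors are independent under the posterior, and the second is at most $Z$. Writing $\mathbb E_t$ for the posterior mean after $t$ pulls, we obtain
$$p_a\le\mathbb E_t[e^{-\rho_a/2}]\;\mathbb E_tZ\qquad\text{for all }a .$$
The nonnegative martingale $\mathbb E_tZ$ starts at a value at most 9. By the maximal inequality, it stays below 18 with probability at least $1/2$.

(ii) By (5), $\sum_a\mathbb Ee^{-\rho_a/2}\le2$ and $\sum_a\mathbb Ee^{-\rho_a}\le1$. Both bounds follow, using independence for the variance.

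(iii) A martingale in $[0,1]$ with mean $m$ has expected supremum at most $1/n+\int_{1/n}^1(m/y)\,dy=1/n+m\ln n$. Hence
$$\mathbb EW\le1+18(1+2\ln n)\le36L.$$
The summands of $W$ are independent and lie in $[0,19]$, so $\mathbb Ee^{W/19}\le e^{2\mathbb EW/19}\le e^{4L}$. Markov's inequality gives the tail bound. $\square$

## B Proof of Lemma 2

Let
$$d_a=\sum_{k=Y_a^{j-1}}^{Y_a^j-1}\frac1{c_a(k)}.$$
Choose an arm $a$ with $K_a<Y_a^j$ at the start of the last batch of epoch $j$. It receives a whole chunk in every complete batch of the epoch. Each of these chunks, except possibly the last, covers counts $k,\dots,k+c_a(k)-1$ within the range of the sum.

Since $1/n\le W_a\le19$, the value $W_a$ more than doubles across at most $\log_2(19n)$ chunks. On every other chunk, $c_a$ stays below or equal to $2c_a(k)$, so the chunk contributes at least $1/2$ to $d_a$. Thus
$$H_j\le2\max_ad_a+\log_2(19n)+1\le2\max_ad_a+6L .$$

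For a fixed arm, apply (3) on $[(j-1)\Delta,j\Delta]$ with marks $f=1/c_a\le1$. Since $(e^f-1)\lambda_a\le2w_a/c_a\le2/h$, we get $\mathbb Ee^{d_a}\le e^{2\Delta/h}=e^{2\kappa L}$. A union bound over the $n\le e^L$ arms gives
$$\mathbb P\big(\max_ad_a>(2\kappa+1)L+y\big)\le e^{-y}.\qquad\square$$

## C Proof of Theorem 3

Put $\lambda=\ln T$. Let $\eta\le1/20$ be a sufficiently small constant multiple of $\varepsilon$. Write $\bar F$ for the standard normal tail and $\bar\mu_a(k)$ for the mean of the first $k$ rewards of arm $a$. Define
$$q_a(k,x)=\bar F\big(\sqrt k\,(x-\bar\mu_a(k))\big),\qquad w_a^x(k)=q_a(k,x)+1/n .$$

**Regular rows.** Let $S_k$ be the centered partial sums of a row. Call the row *regular* if
$$|S_{k'}-S_k|\le\omega\sqrt{k'-k+k/\lambda}\qquad(0\le k\le k'\le T).$$
The grid $g_0=0$, $g_{i+1}=g_i+1+\lfloor g_i/\lambda\rfloor$ has $O(\lambda^2)$ points up to $T$. Apply the sub-Gaussian maximal inequality from each grid point, over each dyadic length up to $2T$. Except with probability $O(\lambda^3)e^{-\omega^2/16}$, this gives $|S_{g+i}-S_g|\le(\omega/2)\sqrt i$ for all grid points $g$ and all $i\le T$.

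Every $k$ has a grid point in $[k-k/\lambda,k]$, so this event implies regularity. Choose $\omega\ge1$ with $\omega^2=O(\ln(\lambda/\eta))$ so that each row is irregular with probability at most $\eta/\lambda$. In this appendix, set
$$\Gamma=e^{13\omega^2}=(\lambda/\eta)^{O(1)},\qquad\Delta=\frac{\eta T}{\Gamma\lambda}.$$

We claim that a regular row satisfies
$$q_a(k',x)\le\Gamma q_a(k,x)+1/n\qquad\text{for all }x\text{ and }1\le k\le k'\le T. \tag{6}$$
Let $z$ and $z'$ be the arguments of $\bar F$ at $k$ and at $k'=(1+r)k$. The normal hazard rate at $y\ge0$ is at most $y+1$, so $\bar F(4\omega)\ge1/\Gamma$. This proves (6) when $z<4\omega$.

If $z\ge4\omega$, then $(x-\mu_a)\sqrt k\ge z-\omega\ge3z/4$, and
$$z'\sqrt{1+r}\ \ge\ z+\tfrac34zr-\omega\sqrt r-\frac\omega{\sqrt\lambda}\ \ge\ z\sqrt{1+r}-\xi,\qquad \xi=\frac{\omega^2}z+\frac\omega{\sqrt\lambda}.$$
Here we used $\sqrt{1+r}\le1+r/2$ and $zr/4-\omega\sqrt r\ge-\omega^2/z$. Thus $z'\ge z-\xi\ge z/2$. If $z\le4\sqrt\lambda$, then $\bar F(z')/\bar F(z)\le e^{(z+1)\xi}\le e^{10\omega^2}$. Otherwise $\bar F(z')\le e^{-2\lambda}\le1/n$. This proves (6).

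**The simulator.** At each state of the run after the first $n$ pulls, let $x$ solve $\sum_aq_a(N_a,x)=\ln n$. Then
$$p_a\le\mathbb P(\theta_a>x)+\mathbb P(\max\theta\le x)\le w_a^x(N_a).$$
Let $x^*$ be the smallest of these thresholds, attained at counts $N^*$. Then $p_a\le w_a^{x^*}(N_a)$ throughout the run. The simulator does not need to know $x^*$.

It first reads one entry of each row. Before each later batch, let $j\Delta$ be the latest multiple of $\Delta$ that the replay can reach. Let $Y_a^x$ be the count, capped at $T$, that arm $a$ reaches if its clocks run at speed $w_a^x$ for time $\Delta$ from their state at time $j\Delta$. The sets $\{a:K_a<Y_a^x\}$ are known to the simulator and are nested in $x$. It lists all arms so that each of these sets is an initial segment, and it fills a batch with the chunks (1).

Let $\tau$ now denote the time of the last pull and $N$ the final counts. Define $Y$ in the same way as $Y^{x^*}$, but starting at time $\tau$. Starting further along the same clocks can only increase the counts, so always $Y^{x^*}\le Y$.

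As in Theorem 1, each batch either is full and serves only arms with $K_a<Y_a^{x^*}$, or gives all such arms a whole chunk. After $D$ batches of the second kind with the same $j$, where $D$ is given by (2), we have $K\ge Y^{x^*}\ge N((j+1)\Delta\wedge\tau)$. Then $j$ increases or the replay finishes. Including the initial batches,
$$B\le\frac{(1+\eta)|Y|+\eta T}{b}+D\Big(\frac\tau\Delta+1\Big)+1 .$$
Since $\mathbb E\tau\le T$ and $D=O(\lambda/\eta)$, it remains to prove $\mathbb E|Y|\le(1+80\eta)T+3$.

**The lookahead.** Given the table and the run, the clocks at time $\tau$ are fresh. By (6) with $k=N_a^*$, the regular rows contribute at most $\Delta(\Gamma\ln n+2)\le3\eta T$ to the conditional mean of $|Y|-T$.

For the irregular rows, put
$$A_a(x)=\min\{\Delta,(x-\mu_a)_+^{-2}\}.$$
Except with probability $2T^{-5/2}$, all rows satisfy $|S_k|\le3\sqrt{\lambda k}$ for all $k\le T$. On this event, $q_a(k,x)\le1/n$ whenever $x>\mu_a$ and $k\ge25\lambda/(x-\mu_a)^2$. Also $w_a^x\le2$ always. Hence the conditional mean of $Y_a-N_a$ is at most
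$$25\lambda A_a(x^*)+2\Delta/n .$$

At most $\Gamma\lambda$ arms have $q_a(N_a^*,x^*)\ge1/\Gamma$. Every other regular arm has $z\ge4\omega$, so $(x^*-\mu_a)\sqrt{N^*_a}\ge1$ and $A_a(x^*)\le N_a^*$. Therefore
$$\textstyle\sum_{a\text{ regular}}A_a(x^*)\le T+\Gamma\lambda\Delta\le2T. \tag{7}$$

The functions $A_a$ are deterministic, continuous and nonincreasing. Choose $x_0$ with $\sum_aA_a(x_0)=3T$, or take $x_0=-\infty$ if $n\Delta\le3T$. Let $I=\sum_{a\text{ irregular}}A_a(x_0)$. Its summands are independent and lie in $[0,\Delta]$, and $\mathbb EI\le3\eta T/\lambda$. Thus
$$\mathbb P(I\ge T)\le e^{(2\mathbb EI-T)/\Delta}\le T^{-3}.$$
If $I<T$, then (7) forces $x^*\ge x_0$, so $\sum_{a\text{ irregular}}A_a(x^*)\le I$. On the two failure events, we use $|Y|\le T^2$. Altogether,
$$\mathbb E|Y|-T\le3\eta T+25\lambda\,\mathbb EI+2\Delta+3\le80\eta T+3.\qquad\square$$

## D Proof of Theorem 4

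Call an arm *clean* if all of its entries read so far equal 1. For counts $k$, put $x_a=\alpha+k_a$ and
$$S=\sum_{a\text{ clean}}x_a,\qquad\Psi(k)=\sum_{a\text{ clean}}x_a\ln(x_a/\alpha).$$
Initially $S=S_0=n\alpha=12T/\ln n$. After $c$ further pulls, a clean arm remains clean with probability $x_a/(x_a+c)$. So $S$ is a martingale, and those pulls raise $\Psi$ by $x_a\ln(1+c/x_a)$ in expectation.

**TS raises $\Psi$ by almost one per pull.** Under the posterior, $-\ln\mu_a$ is exponential with rate $x_a$ for a clean arm. For any other arm, it stochastically dominates a sum of independent exponentials with rates $x_a-1$ and $x_a$. The minimum over the clean arms is exponential with rate $S$. Hence $p_a\le x_a/S$ for every arm, and $p_a\le(x_a/S)^2$ for arms that are not clean.

Let $A_t=\sum_ax_a^2$ after $t$ pulls, summed over all arms. Let $\sigma$ be the first $t$ with $S_t<S_0/2$. Before $\sigma$, the expected increment of $A_t$ is $\sum_ap_a(2x_a+1)\le6A_t/S_0$. So for $t\le T$,
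$$\mathbb EA_{t\wedge\sigma}\le n\alpha^2e^{6T/S_0}=S_0^2/\sqrt n .$$
A pull of a clean arm changes $S$ with variance $x_a$, which is less than the increment of $A$. Chebyshev's inequality gives $\mathbb P(\sigma\le T)\le4/\sqrt n$. Before $\sigma$, the arms that are not clean have total probability at most $4A_t/S_0^2$. Each pull therefore goes to a clean arm with probability at least $1-8/\sqrt n$.

A pull of a clean arm raises $\Psi$ in expectation by $x_a\ln(1+1/x_a)\ge1-1/(x_a+1)$. The subtracted term is the probability that the arm stops being clean, which happens at most $n$ times in total. Thus, for the final counts $N$,
$$\mathbb E\Psi(N)\ge T(1-8/\sqrt n)-n\ge T-9b. \tag{8}$$

**Batches raise $\Psi$ more slowly.** We may ignore requests beyond position $T$. By concavity, a batch raises $\Psi$ in conditional expectation by at most
$$S\ln(1+b/S)=:b-g(S),$$
where $g$ is nonnegative and decreasing. Since $b/(2S_0)\le1/24$, we have $g(2S_0)\ge b^2/(6S_0)$.

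With probability at least $1/2$, the simulator's martingale $S$ never exceeds $2S_0$. There are always at least $T/b$ batches. So its final counts satisfy
$$\mathbb E\Psi(K)\le b\,\mathbb EB-\frac T{2b}\cdot\frac{b^2}{6S_0}=b\,\mathbb EB-\frac{b\ln n}{144}. \tag{9}$$

Given the seed and the other rows, $N_a\le K_a$ are bounded stopping times for row $a$. The $a$-th term of $\Psi$ is a submartingale along that row. Hence $\mathbb E\Psi(N)\le\mathbb E\Psi(K)$, and (8) and (9) give the theorem. $\square$

## E Proof of Theorem 5

We may assume $B\le\varepsilon^{-2}\ln n$. On any table, the simulator reads at most $P=\varepsilon T\ge n$ entries that the policy does not use. Put
$$q=\lfloor1/(3\varepsilon)\rfloor,\qquad v=P/\ln n,\qquad\nu_0=\lceil n^{3/4}\rceil,\qquad\nu_1=\lceil n^{1/4}\rceil .$$
Form $q$ consecutive blocks of $s=\lfloor(n-1)/q\rfloor\ge n^{0.9}$ arms each. The remaining arms always return 1.

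**The adversary.** It treats the blocks in order and answers all requests in later blocks with 1. To *close* an arm is to set all of its unread entries to 0.

While the current block has an open arm, the total number of requests in later blocks, including the present batch, is at most $P$. Otherwise the adversary could complete the table with ones. The policy would then never pass the current block, and all those requests would be wasted.

So when a block becomes current, at least half of its arms have $K_a\le2P/s\le v/\nu_0$. The adversary keeps $\nu_0$ of them open and closes the rest. It maintains the invariant that each of the $\nu$ open arms has $K_a\le v/\nu$.

Given a batch, sort the request sizes of the open arms as $c_1\le\dots\le c_\nu$. Let $\nu'$ be the largest $i\in[\nu_1,\nu]$ with $c_i\le v/i-v/\nu$, or $\nu_1$ if there is none. Before answering, close the arms of rank above $\nu'$. If $\nu'>\nu_1$, answer the others with ones, which preserves the invariant. If $\nu'=\nu_1$, close them too, and move to the next block after this batch.

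**All blocks must be finished.** An arm of rank $i$ has returned at most $v/\nu\le v/i$ ones. The arms closed during a block and those still open have distinct ranks. Each block has therefore returned at most $P+v(1+\ln\nu_0)\le2P$ ones.

Counting one zero per closed arm, at most $2qP+n<T$ useful entries have been read in the current and earlier blocks. If an arm is open and the table is completed with ones, the policy makes all $T$ pulls in these blocks. So the simulator cannot stop while an arm is open.

**Counting the waste.** An arm closed at rank $i>\nu'$ wastes $c_i-1>v/i-v/\nu-1$ pulls. Put
$$z=\max\Big\{0,\ln\frac{\nu}{\nu'+1}\Big\},\qquad f(z)=z-1+e^{-z}.$$
Comparison with an integral gives $\sum_{i=\nu'+1}^{\nu}(1/i-1/\nu)\ge f(z)$. Summing over all batches yields $P\ge v\sum f(z)-n$, and hence $\sum f(z)\le2\ln n$.

Since $z\ge\ln(\nu/\nu')-1/\nu_1$, for large $n$ we have
$$Z:=\sum z\ \ge\ q\ln\frac{\nu_0}{\nu_1}-\frac B{\nu_1}\ \ge\ \frac{\ln n}{12\varepsilon}.$$
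The function $f$ is convex, with $f(0)=0$ and $f(z)\ge z^2/(2+z)$. Jensen's inequality gives $Z^2/(2B+Z)\le2\ln n$. Therefore
$$2B\ \ge\ Z\Big(\frac Z{2\ln n}-1\Big)\ \ge\ \frac{\ln n}{12\varepsilon}\cdot\frac1{48\varepsilon},$$
which is the claimed bound. $\square$
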